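# Manipulating Elimination Rules in Single-Peaked Elections: A Dichotomy for Steep Scoring Sequences, With and Without Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

An elimination rule repeatedly removes the candidate with the lowest positional score. We classify the complexity of manipulating such a rule in single-peaked elections when its scores form a fixed, polynomial-time computable, *steep* sequence, meaning that eventually the scores $\alpha_i$ are convex and $i\alpha_i$ does not increase. This covers harmonic scores, geometric scores, and all truncated scores. Voters are unweighted, the number of candidates is unbounded, and equal scores are resolved lexicographically.

If the sequence never reaches zero, manipulation is NP-complete, even for one manipulator. If it reaches zero, coalitional manipulation with tie-free votes takes time $\ell^{O(\log\ell)}$ on inputs of length $\ell$, and this is optimal under the Exponential Time Hypothesis. The same classification holds for the standard model of single-peaked votes with ties under the min, max, and average extensions. Under round down, every rule in the class is NP-complete to manipulate.

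## 1 Introduction

Elimination is a well-known way to make an election hard to manipulate. Bartholdi and Orlin [1] proved that manipulating STV, the elimination version of plurality, is NP-complete. Davies, Narodytska, and Walsh [5] proved the same for elimination veto and for the elimination version of every truncated scoring rule.

Hardness of this kind often disappears when voters are single-peaked [2, 9]. Fitzsimmons and Hemaspaandra [11] asked whether it returns when single-peaked votes may contain ties. For the standard model of single-peakedness it did not return in any case they studied. One of these cases was weighted elimination veto with a fixed number of candidates, where only a candidate at an end of the axis can be eliminated.

That argument is unavailable for rules that reward the top of the ballot, since they can eliminate candidates anywhere on the axis. We determine what happens for these rules, with unweighted voters and an unbounded number of candidates. For every steep scoring sequence we obtain the following picture.

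| Single-peaked votes | Sequence reaches zero | Sequence stays positive |
|---|---|---|
| Total orders | time $\ell^{\Theta(\log\ell)}$ | NP-complete |
| Ties, using min, max, or average | time $\ell^{\Theta(\log\ell)}$ | NP-complete |
| Ties, using round down | NP-complete | NP-complete |

The right column holds for a single manipulator. In the middle column the size of the coalition is part of the input, and the lower bound in $\ell^{\Theta(\log\ell)}$ assumes the Exponential Time Hypothesis (ETH).

Under ETH, the table has three consequences.

- Single-peakedness gives a polynomial-time coalitional manipulation algorithm for no rule in the class.
- For total orders, every truncated rule gives a problem that is neither in P nor NP-complete. Adding a positive steep tail, however small, restores NP-completeness.
- Ties can increase the complexity of manipulation even in the standard model.

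All of our lower bounds use one construction. Most voters rank the candidates to the right of their peak before those to the left. Eliminations then sweep the axis from right to left while leaving the score differences ahead of the sweep almost unchanged, and small changes to the votes make the sweep compute. A positive tail lets the sweep read any earlier outcome, so it can evaluate a circuit. A truncated rule reads only nearby outcomes, and the resulting computation has logarithmic treewidth.

## 2 Preliminaries

An election has a set of $m$ candidates and a collection of unweighted votes. A vote is a *weak order* $G_1>\dots>G_r$, where each $G_g$ is a group of tied candidates. It is a *total order* if all groups are singletons.

### 2.1 Election System Definitions

A *scoring sequence* is a sequence of rationals $\alpha_1\ge\alpha_2\ge\dots\ge0$ with $\alpha_1>0$, where $\alpha_i$ is computable in time polynomial in $i$. We write
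$$\delta_i=\alpha_i-\alpha_{i+1},\qquad S_i=\alpha_1+\dots+\alpha_i .$$

**Definition 1.** A scoring sequence is *steep* if there is an $i_0$ such that both $i\alpha_i$ and $\delta_i$ are nonincreasing for $i\ge i_0$. It is *truncated* if it has only finitely many positive entries. We then write $k$ for their number.

**Example 1.** Every truncated sequence is steep. Examples are plurality, $k$-approval, and $\langle3,2,1,0,\dots\rangle$. Steep sequences that are not truncated include the Dowdall scores $\alpha_i=1/i$ and the geometric scores $\alpha_i=\gamma^i$ for rational $0<\gamma<1$.

The rule *elimination-$\alpha$* proceeds in rounds. We call the remaining candidates *survivors*. When there are $j$ survivors, the votes are restricted to them and scored with $\langle\alpha_1,\dots,\alpha_j\rangle$. A survivor with the lowest score is eliminated, with ties broken lexicographically by name. The last survivor wins.

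For votes with ties we use the four extensions of [10, 11]. Suppose that the restricted vote has $r$ groups and that group $G_g$ occupies positions $i,\dots,i'$. Each of its members receives the following.

**Min:** $\alpha_{i'}$.

**Max:** $\alpha_i$.

**Round down:** $\alpha_{j-r+g}$.

**Average:** the mean of $\alpha_i,\dots,\alpha_{i'}$.

All four values lie between $0$ and $\alpha_i$, and they agree on total orders.

### 2.2 Election Problems

We study constructive unweighted coalitional manipulation. As in Walsh [18], the axis is given and the manipulators must respect it.

**Name:** Elimination-$\alpha$ CUCM.

**Given:** Candidates, an axis, a collection $V$ of votes that are single-peaked on this axis, a list of $t$ manipulators, and a preferred candidate $p$.

**Question:** Can the manipulators cast single-peaked votes that, together with $V$, make $p$ the winner?

There is one version for total orders and one for weak orders under each extension. All are in NP. We write $\ell$ for the input length.

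### 2.3 Computational Complexity

We use three known facts.

1. Satisfiability of circuits of NOR gates with at most two inputs each is NP-complete.
2. Under ETH, 3-colorability of $\nu$-vertex graphs cannot be decided in time $2^{o(\nu)}$ [12].
3. A planar graph of radius $d$ has treewidth at most $3d+1$ [16].

## 3 The Model of Single-Peaked Preferences

We number the candidates $1,\dots,m$ along the axis from left to right. We use the standard model, as stated in [11].

**Definition 2.** A weak order is *single-peaked* if it has one most preferred candidate, its peak, and preference strictly decreases as one moves away from the peak in either direction.

So a group has at most two members, one on each side of the peak.

### 3.1 Basic Properties

The *plain vote at $j$* is the single-peaked order
$$j>j+1>\dots>m>j-1>\dots>1 .$$
An *up-set* is a set of pairs $(x,y)$, with $x$ left of $y$, that is closed under moving either coordinate to the right while keeping $x$ left of $y$. For a survivor $c$, let $c_j$ and $c_{-j}$ be the $j$th survivors to its right and left. Part (a) of the next lemma is known (cf. [17]).

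**Lemma 1.**

(a) For every up-set $U$, some single-peaked total order prefers $x$ to $y$, for $x$ left of $y$, exactly when $(x,y)\in U$. The plain vote at $j$ corresponds to $\{(x,y):x\ge j\}$.

(b) Let $\alpha$ be truncated. In a collection of single-peaked total orders, let $G(x,y)$ count the votes that prefer $x$ to $y$. If $c$ has $k$ survivors on each side, its score is
$$\sum_{j=1}^k\delta_j\bigl(G(c,c_j)-G(c_{-j},c)\bigr).\tag{1}$$

**Proof.** (a) Build the vote from the bottom. If the unranked candidates are $x,\dots,y$, place $y$ lowest when $(x,y)\in U$, and place $x$ lowest otherwise. Since $U$ is an up-set, this agrees with $U$ on all pairs of the placed candidate with an unranked one.

(b) In each vote, the survivors preferred to $c$ form an interval next to $c$ on one side. So $c$ is among the first $j$ survivors in exactly $G(c,c_j)-G(c_{-j},c)$ votes. Now use $\alpha_i=\sum_{j=i}^k\delta_j$. ∎

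In our reductions we name the candidates so that a tie eliminates the rightmost tied candidate other than $p$. For steep $\alpha$, let $\kappa$ be the index with $\alpha_1=\alpha_\kappa>\alpha_{\kappa+1}$.

**Lemma 2.** For every steep $\alpha$ there is an $\varepsilon>0$ with the following property. Suppose ties are broken as above, and every vote is a total order or is scored by round down. If in some round at least a $1-\varepsilon$ fraction of the votes are total orders that rank $p$ first among the survivors, then $p$ wins.

**Proof.** Choose $\varepsilon$ with $(1-\varepsilon)\alpha_1>S_{\kappa+1}/(\kappa+1)$. With $j>\kappa$ survivors, each vote awards at most $S_j/j\le S_{\kappa+1}/(\kappa+1)$ points per survivor on average. So $p$ has an above-average score. With $j\le\kappa$ survivors, all scores are equal and tie-breaking protects $p$. ∎

## 4 Computational Results

For unrestricted votes, truncated rules are hard.

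**Theorem 3** [5]**.** For truncated $\alpha$ and unrestricted total orders, manipulation of elimination-$\alpha$ is NP-complete, even for one manipulator.

Our main result is the single-peaked classification.

**Theorem 4.** Let $\alpha$ be a steep scoring sequence. Consider elimination-$\alpha$ CUCM for single-peaked total orders, or for single-peaked weak orders under one of the four extensions.

1. If $\alpha$ is not truncated, the problem is NP-complete, even for one manipulator.
2. If $\alpha$ is truncated, the problem for weak orders using round down is NP-complete.
3. In all other cases the problem is solvable in time $\ell^{O(\log\ell)}$. Under ETH it is not solvable in time $\ell^{o(\log\ell)}$, and it is not NP-hard.

Parts 1 and 2 are Theorems 6 and 7. Part 3 follows from Theorems 8 and 9, since ETH excludes a quasi-polynomial algorithm for an NP-hard problem.

### 4.1 NP-Completeness Results

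Normalize $\alpha_1=1$. We first build an election that holds $n$ two-candidate contests in sequence. Asymptotic notation refers to $n\to\infty$, with constants depending only on $\alpha$. Let
$$\Delta=D=n^3,\quad Q=n^{10},\quad z=2n^{12},\quad m=\lceil50/\varepsilon\rceil z,\quad\sigma=\Delta S_m .$$

We need two consequences of steepness:
$$m\,\alpha_{z/2}=o(S_m),\qquad \delta_i\le2\alpha_{z/2}/z\quad\text{for }i\ge z.\tag{2}$$
For the first, note that $i\alpha_i$ converges, and that $S_m\to\infty$ if the limit is positive. The second holds because $\delta_i$ is eventually nonincreasing. Steepness also gives $S_m=O(\log m)$.

**The base votes.** For each $j$ there are $w_j=\Delta(3m-j)$ plain votes at $j$.

The first $z$ and the last $z$ candidates form the left and right *zones*. For each $j\le z$ we add $10\Delta m$ votes of each of the forms
$$j>\dots>z>j-1>\dots>1>z+1>\dots>m,$$
$$j>\dots>1>j+1>\dots>m .$$
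We add the mirror images of these $X=20\Delta mz$ votes for the right zone. Every zone candidate then always has at least $10\Delta mS_z\ge9m\sigma$ points.

Suppose that $c$ lies between the zones, that the right zone survives, and that $1,\dots,c$ survive. Let $\rho(c)$ be one more than the number of survivors to the right of $c$. The base votes give $c$ the score
$$s(c)=\sum_{j\le c}w_j\alpha_{c-j+1}+X\alpha_c+\Bigl(X+\sum_{j>c}w_j\Bigr)\alpha_{\rho(c)}\le4m\sigma .$$
If $c+1$ satisfies the same conditions, then
$$s(c)-s(c+1)=\Delta S_c-w_1\alpha_{c+1}+X\delta_c+w_{c+1}\alpha_{\rho(c)}-\Bigl(X+\sum_{j>c+1}w_j\Bigr)\delta_{\rho(c+1)} .$$
By (2),
$$s(c)-s(c+1)=\Delta S_c+O(\Delta m\,\alpha_{z/2})=(1+o(1))\sigma.\tag{3}$$

**Pairs and boosts.** For $1\le i\le n$, pair $i$ has *left member* $u_i=m-z-iQ$ and *right member* $u_i+1$. Let $p=u_n+1$.

*Contest $i$* is a round whose survivors are $1,\dots,u_i+1$, one member of each earlier pair, and the right zone. Its outcome is *true* if the left member is eliminated and *false* if the right member is.

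A *boost* has an owner $u$, which is a pair member, and a threshold $b\ge u+Q-1$. It alters one plain vote at $u+1$ by moving $u$ to just above $b$. The vote remains single-peaked. The boost is *worth* $\alpha_d$ when $d-1$ survivors lie strictly between $u$ and $b$.

A *$d$-boost* is one that is worth $\alpha_d$ in its owner's contest, whatever the earlier outcomes. Such boosts exist for $2\le d\le D$, and also for $d=1$ if the owner is a right member: take $b$ to be a suitable earlier left member or a candidate of the right zone.

Fix $\beta>1$ with $\beta\alpha_{\kappa+1}<1$. Each pair receives the following *standard boosts*.

- Each member gets $\lceil\beta\sigma\rceil$ many $(\kappa+1)$-boosts.
- The right member gets $\Delta$ many $d$-boosts for each $d\le D$.
- Let $r_i=s(u_i)-s(u_i+1)-\Delta S_D$, evaluated in contest $i$. This does not depend on earlier outcomes. We give $\lfloor|r_i|/\alpha_D\rfloor$ many $D$-boosts to the right member if $r_i>0$, and to the left member if $r_i<0$.

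Since $\alpha_j\le D\alpha_D/j$ for $j\ge D$, equation (3) gives $|r_i|=O(\Delta D\log m)\,\alpha_D$. In particular, $r_i=0$ if $\alpha_D=0$. It also gives $r_i\ge-o(\sigma)$.

We will add $O(n^2)$ further boosts and votes, including the manipulators' votes, and call these the *extras*. The total number of boosts is $T=O(n^7\log n)=o(\Delta m)$, so there are enough plain votes to alter. The election can be built in time polynomial in $n$.

**Lemma 5.** For large $n$ and any such extras, the following hold.

(a) Contests $1,\dots,n$ occur in this order, and each eliminates a member of its pair.

(b) In each contest, the difference between the members' scores equals the difference due to the extras, with their own extra boosts counted at their worth, up to an error of $\alpha_D+2T\alpha_{Q-1}$.

(c) If contest $n$ is true, and all votes are total orders or are scored by round down, then $p$ wins.

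**Proof.** Call a candidate $c$ between the zones *waiting* if $1,\dots,c$ all survive. A boost raises a waiting owner's score by its worth, less at most $\alpha_z$. It changes the score of any other waiting candidate by at most $\alpha_{Q-1}$. The standard boosts cancel $s(u_i)-s(u_i+1)$ up to $\alpha_D$. This proves (b).

We show by induction that the candidates between the zones are eliminated from right to left, except that one member of each pair is passed over. While some candidate is waiting, the zones are safe, because waiting candidates have fewer than $5m\sigma$ points.

Next consider a member $v$ that has been passed over, so that $v-1$ has been eliminated. If at least $Q-2$ consecutive candidates directly to its left are gone, then $v$ has at least $2\Delta m(Q-2)-T>5m\sigma$ points. Otherwise its left neighbor is the rightmost waiting candidate $c$, and we compare the two.

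- The plain votes with peak at most $c$ favor $c$ by $\sum_{j\le c}w_j\delta_{c-j+1}\le3\Delta m$.
- The plain votes with peak in $(c,v]$ favor $v$ by at least $4\Delta m(1-\alpha_z)$.
- All other votes and all boosts together favor $c$ by at most $o(\Delta m)$.

So $v$ is safe, and the next candidate eliminated is waiting.

The extras change scores by $O(n^2)=o(\sigma)$, and $T\alpha_{Q-1}=o(1)$. So by (3), the rightmost waiting candidate is eliminated whenever it is not a pair member.

In contest $i$, both members have score $s(u_i)+(\beta\alpha_{\kappa+1}+o(1))\sigma$. This is below the score of every other waiting candidate, so one of them is eliminated. If it is $u_i$, then $u_i+1$ has been passed over. If it is $u_i+1$, the $(\kappa+1)$-boosts of $u_i$ become worth $\alpha_\kappa=1$ each. As $\beta>1$, candidate $u_i-1$ is eliminated next, and $u_i$ has been passed over. This proves (a).

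If contest $n$ is true, the process continues until $z+1,\dots,p-1$ are gone. Then all but $(49+o(1))\Delta mz$ of the at least $2\Delta m^2$ votes rank $p$ first. Lemma 2 gives (c). ∎

**Laying out a circuit.** We assign the inputs and gates of a NOR circuit to the contests, so that each gate reads only earlier contests. A gate with no inputs has value true.

Contest 1 is an additional input, and it feeds a *chain* of an odd number of NOT gates. We alternate the chain with the items of the given circuit, padding as needed and ending with the negation of the circuit's output. Contest $n$ is the NOR of this negation and the end of the chain, and we count it as part of the chain. Between consecutive items we insert $i_0-1$ unused gates without inputs. We pad so that $n$ is large. The layout has these properties.

- Every wire from contest $h$ to contest $i$ has $i-h\ge i_0$.
- Every wire into a chain gate has $i-h\le2i_0$.
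- If the chain gates work correctly and contest $n$ is true, then contest 1 is true.
- If all gates work correctly and contest 1 is true, then contest $n$ equals the output of the given circuit.

**Theorem 6.** Let $\alpha$ be steep and not truncated. Elimination-$\alpha$ CUCM with one manipulator is NP-complete for single-peaked total orders, and for single-peaked weak orders under each extension.

**Proof.** Let $J=i_0+4n+3$. Steepness gives $\delta_j\ge\alpha_j/(j+1)$ for $j\ge i_0$. It also gives $\alpha_j\le J\alpha_J/j$ for $j\ge J$. So the error in Lemma 5(b) is $o(\alpha_J/n)$, which is smaller than each margin below.

*Inputs.* For an input contest $i$, let $j=i_0+4i$. Give the left member a $j$-boost and the right member a $(j+2)$-boost. Without the manipulator, the left member leads by $\delta_j+\delta_{j+1}$.

*Gates.* Let $M=\lceil2/\alpha_{2i_0+1}\rceil$. For a gate $i$, let $d$ be the maximum of $i-h+1$ over the contests $h$ that it reads, with $d=1$ if there are none. Give the right member $M$ many $d$-boosts.

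For each contest $h$ that the gate reads, give the left member $2M(n+1)$ boosts with threshold $u_h+1$. Each is worth $\alpha_{i-h+1}$ if $h$ is true and $\alpha_{i-h+2}$ otherwise. Give the right member equally many $(i-h+2)$-boosts. A false $h$ then has no net effect, and a true $h$ gives the left member
$$2M(n+1)\,\delta_{i-h+1}\ge2M\alpha_d .$$
So without the manipulator, the contest computes NOR with a margin of at least $M\alpha_d$.

For chain gates this margin is at least $2$, so they work whatever the manipulator does. Now suppose that she strictly prefers $u_1+1$ to $u_1$. By single-peakedness, in contest $i$ she strictly prefers the $i-1$ survivors of the earlier pairs to both members. She therefore gives each member at most $\alpha_i\le\alpha_d$. Since $M\ge2$, all gates work.

If $p$ wins, contest $n$ is true, and hence so is contest 1. This requires the manipulator to give $u_1+1$ more points than $u_1$. So all gates work, and the outcomes of the input contests satisfy the circuit.

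Conversely, take a satisfying assignment and set input 1 to true. The manipulator casts a total order that starts at the first candidate of the right zone and proceeds leftward, inserting further candidates of the right zone as follows. Before the right member of input $i$, she brings the number of ranked right-zone candidates up to $i_0+3i$. If the input is true, she inserts two more between the members.

In contest $i$ she thus has the right member in position $j$. The left member is in position $j+3$ for a true input and $j+1$ for a false one. So the right member leads by $\delta_{j+2}$ or trails by $\delta_{j+1}$, as required. All gates work, and $p$ wins by Lemma 5(c). ∎

For truncated rules, round down supplies the missing long wires.

**Theorem 7.** For truncated $\alpha$, elimination-$\alpha$ CUCM for single-peaked weak orders using round down is NP-complete.

**Proof.** Take $i_0>k$ and use $n$ manipulators. The error in Lemma 5(b) is now zero.

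Input contests get no extra boosts, so their members tie and the outcome is false by default. A manipulator who casts the plain vote at the right member makes the outcome true and affects no other contest. Unused manipulators cast the plain vote at $m-z+1$.

For a gate $i$, give the right member $n+1$ many $1$-boosts. For each contest $h$ that it reads, add $\lceil2(n+1)/\alpha_k\rceil$ copies of the single-peaked vote
$$u_i-k+1>\dots>u_h-1>u_i-k>\dots>2>1\sim u_h>u_h+1>\dots>m .$$
In contest $i$, this vote gives the right member nothing. If $h$ is true, then $u_h$ is gone, the restricted vote has no tie, and $u_i$ gets $\alpha_k$. Otherwise the tie remains, and $u_i$ gets $\alpha_{k+1}=0$. In every other contest the vote ranks at least $k$ survivors above both members.

So every gate computes NOR with a margin of at least $n+1$, which the manipulators cannot overturn. They can choose the inputs freely. By Lemma 5, they can make $p$ win exactly when the circuit is satisfiable. ∎

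### 4.2 An Algorithm for Truncated Rules

**Theorem 8.** For truncated $\alpha$, elimination-$\alpha$ CUCM is solvable in time $\ell^{O(\log m)}$ for single-peaked total orders, and for single-peaked weak orders using min, max, or average.

**Proof.** Scale $\alpha$ to integers. The *key* of a survivor is its score followed by its tie-breaking rank, so the survivor with the least key is eliminated. There are polynomially many possible keys. Under these extensions scores never decrease, so the keys of the eliminated candidates strictly increase. We use them as times.

*Votes act locally.* The points that a vote gives $c$ are unchanged if the vote is restricted to $c_{-k},\dots,c_k$. Indeed, if a survivor outside this window is ranked at least as high as $c$, then $k$ survivors inside it are ranked strictly higher.

We reveal the manipulators' votes gradually. The *head* of a restricted vote is its shortest initial segment of groups containing at least $k$ survivors, or the whole vote if fewer remain. A head covers an interval of at most $k+1$ survivors, and it determines the points awarded. Up to translation, it has one of constantly many *shapes*.

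When a member of a head is eliminated, it is deleted from the head. If the head is now too short, one group is appended: the next survivor on the left, the next on the right, or (for weak orders) both tied.

Conversely, every sequence of heads obtained in this way from a legal initial head comes from one single-peaked vote. To build it, whenever a group is appended, first rank strictly the eliminated candidates between that group and the interval already ranked.

*Configurations and moves.* Add $3k+1$ permanent dummy candidates at each end of the axis. They have key $\infty$ and appear in no vote. A *configuration* is a word with one symbol per survivor. The symbol of $c$ records:

- the name $c$;
- for each shape, the number of manipulators whose head has that shape and has leftmost member $c$;
- the number of manipulators recorded at or to the left of $c$.

A *token* is a window of $2k+1$ consecutive symbols together with a birth time. It determines the key of its middle candidate, which we call its key. There are polynomially many tokens. Windows of initial configurations have birth time $-\infty$ and are called *initial*.

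Regard a token as an edge from its first $2k$ symbols to its last $2k$ symbols. This graph is acyclic. A configuration is a path from a fixed source to a fixed sink, given by the dummies with totals $0$ and $t$.

A *move* eliminates a candidate $c$ and updates the heads containing $c$. This changes only symbols within distance $k+1$ of $c$. The move consumes the path of $4k+3$ tokens centered within distance $2k+1$ of $c$. It produces a path of $4k+2$ tokens with the same endpoints. Its time $\tau$ is the key of $c$. The consumed tokens must have birth time less than $\tau$ and key at least $\tau$, and the produced tokens have birth time $\tau$. There are polynomially many moves.

*The algorithm.* The *vector* of a move counts produced tokens positively and consumed tokens negatively, omitting initial tokens. Let $w=O(\log m)$ be the bound obtained below. Start with the vectors of all moves, and repeatedly add the sum of two known vectors whenever its $1$-norm is at most $w$. Accept if we obtain the vector of the noninitial tokens of a *final* configuration, meaning one in which only $p$ and the dummies survive. There are $\ell^{O(w)}$ vectors of norm at most $w$, which gives the running time.

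*Soundness.* Suppose the vectors of a multiset of moves have such a sum. Start with all initial tokens that are consumed or occur in the final configuration, and perform the moves in order of time. No multiplicity becomes negative, since all copies of a token are produced before any is consumed.

Moves preserve the net flow at every vertex, and we end with a source–sink path. So each intermediate multiset is a nonnegative integer flow of value one in an acyclic graph. It is therefore a single path, that is, a configuration. The heads in these configurations define votes for the manipulators.

Just before a move at time $\tau$, every token centered at a real candidate is still to be consumed, since at least two real candidates survive. It is consumed at a time at least $\tau$, so its key is at least $\tau$. Hence each move eliminates the correct candidate, and $p$ wins.

*Completeness.* Take a successful manipulation. Form a graph whose vertices are its moves and a root. Each consumed token is an edge from its consumer to its producer, or to the root if it is initial. Since each move rewrites consecutive tokens, this graph is planar.

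Fix a move, and let $R_d$ be the set of moves reachable from it in at most $d$ steps toward producers. If no move in $R_d$ consumes an initial token, counting tokens gives
$$(4k+3)\,|R_d|\le(4k+2)\,|R_{d+1}| .$$
There are fewer than $m$ moves, so every move is within distance $O(\log m)$ of the root. The graph therefore has treewidth $O(\log m)$.

Take a rooted binary tree decomposition of this width in which each move is assigned its own leaf, whose bag contains it. Consider the moves assigned below some tree node. Any edge between one of them and another move has an endpoint in that node's bag. Moves have degree at most $8k+5$, and a final configuration has $O(k)$ tokens. So the sum of their vectors has norm $O(\log m)$, and we take this bound as $w$. Adding vectors up the tree shows that the algorithm accepts. ∎

### 4.3 A Matching Lower Bound

**Theorem 9.** Let $\alpha$ be truncated. Under ETH, elimination-$\alpha$ CUCM cannot be solved in time $\ell^{o(\log\ell)}$ for single-peaked total orders, or for single-peaked weak orders under any of the four extensions.

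**Proof.** Take a graph with $h^2$ vertices, $h\ge2$, and split its vertices into $h$ groups of size $h$. Let $q=3^h$, and identify the *values* $0,\dots,q-1$ with the 3-colorings of a group. In time $2^{O(h)}$ we build an instance that is manipulable exactly when the graph is 3-colorable. An $\ell^{o(\log\ell)}$ algorithm would then decide 3-colorability in time $2^{o(h^2)}$.

The election consists of $O(h)$ right-to-left sweeps. In the first, the manipulators choose values. Later sweeps compare these values, and a failed comparison eliminates $p$.

**Step 1: candidates and plain votes.** Scale $\alpha$ to integers, and let $S=S_k$. Let $C$ be a sufficiently large even constant, depending only on $\alpha$. Put
$$B=20S,\quad H=3h+2,\quad P=ChqB^H,\quad N=P+k(hq+1)B^H,$$
$$\Delta=100\alpha_1\alpha_kN,\quad Q=C^4q^2N^2,\quad W=C\Delta N^2Q,\quad A=CqW .$$
Let $L_{-1}=1$, let $L_e=QB^e$ for $0\le e\le H$, and let $\sigma_e=S\Delta L_e^2$. All these numbers are $2^{O(h)}$. We will use
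$$qA\le\sigma_0/C^2,\qquad \sigma_e\le SL_eW/C,\qquad \sigma_H\le SQW/C.\tag{4}$$

The candidates are $1,\dots,NQ+k-1$, and the last $k$ of them are *sinks*. There are $W+\Delta(NQ-j)$ plain votes at each $j<NQ$, and $2SL_HW$ plain votes at $NQ$. There are $N$ manipulators.

*Block $i$* consists of the candidates in $((i-1)Q,iQ]$. For $i<N$, *node $i$* consists of the $q$ candidates $iQ-2(q-1-a)$, where $a$ is the candidate's value. Let $p$ be the candidate of value $0$ in node $P$.

The *cells* of level $-1$ are the candidates other than the sinks. For $e\ge0$, cell $i$ of level $e$ is node $iB^e$, which we identify with its survivor. The *periods* of level $-1$ are the blocks. The periods of level $e$, for $0\le e<H$, are consecutive runs of $B$ cells. At each of these levels, the first sink completes the last period, and each other sink counts as a further period.

**Step 2: devices.** A *device* has an owner, which is a node or a single candidate. It also has a nonnegative integer function $g(x,y)$, nondecreasing in both arguments, for $x$ in the owner and $y$ to the right of the owner. We specify $g$ when $y$ is a node candidate or a sink, and extend it as a step function.

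To install a device, take $\max g$ unused plain votes with peaks to the right of the owner. Using Lemma 1(a), enlarge the up-set of the $r$th vote by the up-set generated by the pairs with $g(x,y)\ge r$. This adds $g(x,y)$ to $G(x,y)$ for $x$ in the owner.

For a single candidate $u$ we use votes at $u+1$, and no other pair is affected. For node $i$ we use votes from the first half of block $i+1$. Any other affected pair then has its left candidate outside all nodes, and its right candidate in the range where $g$ can be positive. By (4), there are enough votes for the following devices.

*Level $-1$.* Each candidate of node $i$ has a device that is $\sigma_{-1}/\alpha_k$ from the node or sink of period $i+k$ onward, and zero before. For the candidate of value $0$ this amount is doubled.

*Level $e$, for $0\le e<H$.* In a period without a sink, call the last cell the *anchor* and the preceding cell the *timer*. The *target* is the anchor or sink of the $k$th period to the right.

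- The anchor's device is $0$ before the target, $K+\varphi$ on the target, and $2\sigma_e/\alpha_k$ after it. Here $K\le3\sigma_e/(2\alpha_k)$ is a constant, and $\varphi\le4qA$ is a nondecreasing function of the values of the anchor and the target. Unless Step 5 says otherwise, $K=3\sigma_e/(2\alpha_k)$ and $\varphi=0$.
- The timer's device is $2\sigma_e/\alpha_k$ from the timer of the target's period onward, and zero before. If the target is a sink, the positive part starts at the target.

*Level $H$.* Node $P$ has a device that is $2\sigma_H/\alpha_k$ on the last sink, and zero before.

**Step 3: scores during a sweep.** Sweep $e$ starts from a round in which the survivors to the right of position $L_e$ are exactly the sinks and cells $2,3,\dots$ of level $e$. A cell is *waiting* until the sweep eliminates it or *passes* it by eliminating the preceding cell. We analyze the sweep only down to cell $2k+2$. For $e<H$, it will leave one survivor in each period except the first, about which we make no claim. The following estimates and Step 4 are proved together, by induction over the rounds.

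Ignore devices and manipulators, and pretend that cell $i$ is at position $iL_e$. By (1), a cell whose $k$ preceding cells survive then has a *nominal score* between $SL_eW$ and $(S+1/100)L_eW$. Nominal scores fall by exactly $\sigma_e$ from each cell to the next. The corrections are as follows.

- For $e=-1$, the manipulators contribute at most $\alpha_1N\le\sigma_{-1}/100$.
- For $e\ge0$, the manipulators, the devices of level $-1$, and the displacement of each cell by fewer than $2q$ positions contribute $O(qW)$. This is at most $A/10$, and we call it *noise*.
- Devices of levels $0,\dots,e-1$ contribute at most $2\alpha_1\sum_{0\le f<e}\sigma_f\le\sigma_e/100$ in absolute value.
- Devices of levels above $e$ contribute nothing, because at least $k$ survivors separate the candidates of any pair they affect.
- For the same reason, a device of level $e$ never lowers the score of a waiting cell. It raises the score of its owner $c$ by the *bonus* $\alpha_kg(c,c_k)$, since $g$ vanishes on the first $k-1$ survivors to the right of $c$.

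So a waiting cell whose $k$ predecessors survive is within $\sigma_e/10$ of its nominal score plus its bonus.

A passed cell has collected the plain votes of at least two cells. By (1) and (4), its score exceeds $(S+1/2)L_eW$. The same bound holds for the sinks. Neither can be eliminated during the sweep.

Cells $k+2,\dots,2k+1$ start with at least their nominal scores less $\sigma_e/10$, even without the manipulators. Their nonmanipulator scores never decrease, so they outlast the part of the sweep that we analyze. By (1), eliminations to their left do not affect cells numbered $2k+2$ or higher, and we disregard those eliminations.

We obtain the **sweep rule**: the next cell eliminated is the rightmost waiting cell without a bonus, or a waiting cell to its right.

**Step 4: outcomes of the sweeps.** A period with a sink has no devices of the current level, so only its sink survives.

In sweep $-1$, consider a node candidate when it is the rightmost waiting cell. It has a bonus exactly when no candidate to its right in its block has survived. Without a bonus it is eliminated. With a bonus, a candidate of positive value has the same nonmanipulator score as its left neighbor, and one of the two is eliminated. With a bonus, the candidate of value $0$ outlasts its left neighbor.

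So whatever the manipulators do, each of blocks $2,\dots,N-1$ keeps exactly one candidate, and it belongs to the node.

The manipulators can also choose all these values. For each node, one of them casts the plain vote at the desired candidate, and the rest cast the plain vote at $NQ$. The desired candidate then beats its left neighbor. Node candidates to its right get no more points than their left neighbors, and are eliminated.

Now let $0\le e<H$, and suppose an anchor is the rightmost waiting cell. Its timer has no bonus, so the anchor or the timer is eliminated. If it is the anchor, we say that the anchor *fails*. The timer then gains the bonus $2\sigma_e$ and is passed. In both cases the rest of the period is eliminated.

An anchor whose target has failed has no bonus, since its $k$th right neighbor is the target's timer. So it fails too. Thus **a failure spreads to every $k$th anchor to its left in the same sweep**. An anchor with the default $K$ and a surviving target does not fail. If no anchor fails, the starting condition of sweep $e+1$ holds.

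Suppose that $p$ is chosen in its node and that no anchor ever fails. Sweep $H$ then eliminates every cell numbered $2k+2$ or higher except $p$, which is passed because of its bonus. There are at least $ChqL_HW$ votes. All but $O(hq)L_HW$ of them now rank $p$ first, where the hidden constant does not depend on $C$. So $p$ wins by Lemma 2.

**Step 5: comparing values.** Give node $P+kx$ the *coordinate* $x$, and write $v(x)$ for its chosen value. If $B^{e+1}$ divides $x$, then $x$ is an anchor of sweep $e$. Its target is $x+B^{e+1}$, and its $k$th preceding cell is $x-B^e$. We call $(x,x+B^{e+1})$ its *right edge* and $(x-B^e,x)$ its *left edge*. For $e\ge1$, the left edge is an anchor–target pair of sweep $e-1$. So both edges carry a function $\varphi$.

Suppose no anchor has failed so far, and consider the score of anchor $x$ minus that of its timer when the sweep reaches $x$. Up to noise, (1) gives
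$$\alpha_k(K+\Phi)-\sigma_e+\theta .\tag{5}$$
Here $\theta$ is a constant determined by the lower levels, with $|\theta|\le\sigma_e/50$, and
$$\Phi=\begin{cases}\varphi(\text{right edge})-\varphi(\text{left edge})&\text{if }k\ge2,\\[2pt] \varphi(\text{right edge})-2\varphi(\text{left edge})+\varphi(x-2B^e,x-B^e)&\text{if }k=1.\end{cases}$$
No other function $\varphi$ appears, because $k<B$ and we make $\varphi$ nonzero only on edges. The second case differs because for $k=1$ the timer is $x-B^e$ itself. Let $\lambda=2$ if $k=1$, and $\lambda=1$ otherwise.

For $1\le j\le h$, put $e=3j$. The *carriers of group $j$* are the coordinates in $(0,hqB^H)$ that are congruent modulo $B^{e+2}$ to one of
$$dB^{e+1}\quad\text{or}\quad(B-1)B^{e+1}+dB^e,\qquad1\le d\le B-1 .$$
For each two consecutive carriers $y<y'$ of group $j$ we install one *test*. There are two cases.

*Links.* If $y'-y$ is $B^{e+1}$ or $B^e$, the test is at anchor $x=y$, in sweep $e$ or $e-1$ respectively. Set
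$$\varphi(\text{left edge})=Av(y),\qquad\varphi(\text{right edge})=\lambda Av(y'),$$
and put $\mathrm{ok}=1$.

*Crossings.* Otherwise $y=x-B^e$ and $y'=x+B^{e+1}$ for a multiple $x$ of $B^{e+2}$. The test is at anchor $x$ in sweep $e$. Set
$$\varphi(\text{left edge})=\lambda Av(y)+Av(x),\qquad\varphi(\text{right edge})=\lambda A\bigl(v(y')+v(x)+\mathrm{ok}\bigr).$$
Here $\mathrm{ok}=0$ if $x$ is a carrier of a group $j'>j$ and the values $v(y')$ and $v(x)$ do not properly color the subgraph induced by groups $j$ and $j'$. Otherwise $\mathrm{ok}=1$.

These functions are nondecreasing in both values. No edge receives two of them. Indeed, different groups use edges of different lengths, and a left edge of length $B^f$ ends at a multiple of $B^{f+1}$, while the right edge of a test never does.

For $k=1$, the third term of $\Phi$ is zero at a link. At a crossing it is $2Av(y)$, which comes from the link into $y$. So in all cases $\Phi$ equals $\lambda A(v(y')-v(y)+\mathrm{ok})$ up to an additive constant.

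Going through the levels in increasing order, choose the integer $K$ of each tested anchor so that (5) is within $\alpha_k$ of
$$\alpha_k\lambda A\bigl(v(y')-v(y)+\mathrm{ok}-\tfrac12\bigr).$$
By (4), this $K$ lies in the permitted range. The noise in the difference of two scores is at most $A/5$. Hence, if there has been no earlier failure, the anchor survives exactly when
$$v(y')>v(y),\qquad\text{or}\qquad v(y')=v(y)\text{ and }\mathrm{ok}=1.\tag{6}$$

**Step 6: correctness.** Given a proper 3-coloring, the manipulators give every carrier the coloring of its group, and they choose $p$ in node $P$. All tests satisfy (6). No anchor fails, and $p$ wins.

Conversely, suppose that $p$ wins. The first anchor to fail would be a tested one, and its failure would spread to coordinate $0$ and eliminate $p$. So no anchor fails, and all tests satisfy (6).

The values along the carriers of each group are therefore nondecreasing. They increase at most $h(q-1)$ times in total. So in one of the $hq$ intervals $(rB^H,(r+1)B^H)$, the value of each group is constant.

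For $j<j'$, this interval contains a carrier $x$ of group $j'$. This $x$ is a multiple of $B^{3j+2}$, so group $j$ has a crossing at $x$, and both of its carriers lie in the interval. By (6), $\mathrm{ok}=1$ there. Thus the constant values properly color every union of two groups, and the graph is 3-colorable. ∎

## 5 Related Work

The closest work on single-peaked elimination rules concerns weighted voters and a fixed number of candidates. Walsh [18] showed that weighted manipulation of STV stays NP-complete for single-peaked votes. Menon and Larson [15] studied elimination veto for single-peaked total orders and top orders. Fitzsimmons and Hemaspaandra [11] extended the polynomial-time result for that rule to single-peaked and single-plateaued votes with ties. Those hardness results depend on large weights, and ours use none. Theorem 7 does not contradict [11], whose theorems concern other rules.

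For unrestricted unweighted votes, the closest results are those of [1] and [5]. Encoding a manipulator's choices in nearly tied pairs of candidates goes back to [1]. Coleman and Teague [3] studied weighted manipulation of scoring elimination rules.

The survey of Elkind, Lackner, and Peters [8] raises the related question of parallel-universe tie-breaking for sequential rules on restricted domains. De Panafieu, Durand, and Lang [7] study the communication complexity of single-peaked STV, using the fact that a transfer is described by one bit. Our heads generalize that description. Delemazure and Peters [6] study the max and average versions of STV axiomatically, under the names Approval-IRV and Split-IRV.

Several tools come from outside voting. The counting argument that gives logarithmic cuts in Theorem 8 is modeled on Dahlhaus and Warmuth's analysis of growing context-sensitive grammars [4]. Passing values through inequalities, as in Theorem 9, resembles the grid tiling reductions of Marx and Sidiropoulos [14]. Repeating the checks until monotone values stabilize is a technique of Lokshtanov, Marx, and Saurabh [13].

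## 6 Conclusions

For steep scoring sequences, two features determine the worst-case complexity of single-peaked coalitional manipulation: whether the sequence reaches zero, and whether ties are scored by round down. A positive tail or round down lets an elimination affect distant candidates, and manipulation is NP-complete. Otherwise all effects are local, and the complexity is $\ell^{\Theta(\log\ell)}$ under ETH.

The classification does not cover sequences that decay more slowly than $1/i$, or rules that also penalize the last few positions. Some restriction on the scores is needed: elimination Borda elects the Condorcet winner, so it is easy to manipulate when there is an odd number of single-peaked total orders. We also leave open truncated rules with a bounded coalition, and the corresponding classification for the other models of ties in [11].
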